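# Can Online Max-Cut Be Learned in Almost Linear Time at Every Accuracy?

Claude

*Autonomous unpublished manuscript*

## Abstract

In online max-cut, a learner is shown $T$ pairs from a set of $n$ vertices and predicts, one pair at a time, whether the two lie on the same side. The minimax regret against the best cut is $\Theta(\sqrt{nT})$, and the standard algorithms that approach it update an $n\times n$ semidefinite variable in each round. We give a randomized algorithm with expected regret $T^{o(1)}\sqrt{nT}$ and total running time $T^{1+o(1)}$, for every horizon and every sequence of pairs and labels fixed in advance. Both bounds are optimal up to the factor $T^{o(1)}$, and the regret bound holds even against the Goemans–Williamson relaxation. The cost per round has no polynomial dependence on the dimension or on the accuracy. As a consequence, cuts can be learned agnostically to excess error $\epsilon$ in time $(n/\epsilon^2)^{1+o(1)}$, which is almost the time needed to read the sample. The algorithm stacks learners that keep low-dimensional vertex embeddings and a dual certificate, using a boosting rule that converges geometrically.

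## 1 Introduction

Many prediction tasks concern pairs of objects: whether two users are allies, whether two records belong together, or whether a customer likes a product. The simplest model splits the objects into two unknown groups. Fitting the best split to noisy data is NP-hard. Predicting almost as well as the best split is nevertheless possible in polynomial time, because the learner can predict from a semidefinite relaxation without rounding it [HKS12, Chr14].

These learners are expensive. A round reveals one number, and the algorithm of Hazan, Kale and Shalev-Shwartz spends $\tilde O(n^3)$ time on it. Gentile, Herbster and Pasteris [GHP13] meet the same difficulty in online similarity prediction, where they obtain either a near-optimal mistake bound in cubic time or a weaker bound in polylogarithmic time.

Sketching and first-order solvers do not remove the difficulty, since they exchange powers of $n$ for powers of the inverse accuracy. An optimal learner has average regret $\epsilon=\sqrt{n/T}$. Hence $1/\epsilon$ is itself polynomial in $n$ once $T\ge n^{1+c}$ for a constant $c>0$. We therefore ask:

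*Can a learner have almost minimax regret against all cuts, at **every** horizon, in total time almost linear in the number of rounds?*

We show that it can, against an oblivious adversary. The main observation is that the regret of any predictor against a cut is a quadratic form in that cut. Any bounded embedding on which this form is positive improves the predictor by a proportional amount. A crude maximizer of quadratic forms thus removes a fixed fraction of the remaining regret, and no semidefinite program has to be solved accurately.

Our contributions are the following.

- We give an algorithm for online max-cut with expected regret $T^{o(1)}\sqrt{nT}$ and amortized time $T^{o(1)}$ per round (Theorem 1).
- We give a boosting rule for this problem whose number of stages is logarithmic in $1/\epsilon$ (Section 3.1).
- We show how to compute multipliers for the diagonal constraints of the relaxation from few Gaussian samples, with a running time polylogarithmic in $1/\epsilon$ per observed pair (Lemma C.1).
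- We deduce an agnostic learner for cuts whose time and sample complexity are both $(n/\epsilon^2)^{1+o(1)}$ (Corollary 2).

## 2 Background and Related Work

**Online matrix prediction.** Hazan, Kale and Shalev-Shwartz [HKS12] obtained regret $O(\sqrt{nT\log n})$ for online max-cut in $\tilde O(n^3)$ time per round, and proved the lower bound $\Omega(\sqrt{nT})$. Christiano [Chr14] removed the logarithm by solving a log-determinant regularized program in each round; see also [MHT17]. These methods cover more comparison classes than ours and tolerate adaptive adversaries. For $T\ge n^{1+c}$, we know of no published algorithm with almost minimax regret and even $o(n)$ time per round.

**Fast semidefinite programming.** The Max-Cut relaxation [GW95] can be approximated in nearly linear time at constant accuracy [AK07]. For a cost matrix with $m$ nonzero entries, Lee and Padmanabhan [LP20] obtain time $\tilde O(m/\epsilon^{3.5})$. Guarantees for low-rank factorizations also deteriorate with accuracy, since rank $k$ has error of order $1/k$ [MMMO17]. Yau et al. [YKLXJ24] read dual variables off the penalty terms of a vector program and turn them into a certificate. We also read multipliers off a penalty, and we must additionally show that they work on fresh samples.

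**Online eigenvectors.** When the only constraint is on the trace, matrix multiplicative weights can be compressed to constant rank [AL17, CDST19]. Recent work needs only one matrix–vector product per round [PCA26]. We use the resolvent-power potentials of [ALO15, AL17]. A trace constraint allows all the mass to sit on a few vertices, so these results do not give the regret we need. Most of our effort goes into the $n$ separate diagonal constraints.

**Boosting and other tools.** General online agnostic boosting converges at a rate polynomial in the number of stages [BCHM20]. Our rule uses confidence-weighted predictions, as in the specialists framework [FSSW97], and is reminiscent of Trevisan's recursive spectral algorithm [Tre09]. Rebuilding a data structure at several time scales goes back to [BS80]. Our solver adapts proximal variance reduction [XZ14] for sums of nonconvex terms [GHJ+16], with entrywise sampling as in [CJST20]. Measuring the response of a nonlinear fit by Gaussian integration by parts is due to Stein [Ste81].

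## 3 Almost Optimal Regret in Almost Linear Time

We first show how a quadratic form improves a given predictor. We then define the weak learner that this step requires, and construct it by recursion on the length of the sequence. Formal statements and all proofs are in the appendices.

### 3.1 Improving a Predictor with a Quadratic Form

A sequence $(i_t,j_t,y_t)_{t\le T}$, with $i_t\ne j_t\in[n]$ and $y_t\in[-1,1]$, is fixed in advance. In round $t$ the learner sees $(i_t,j_t)$, predicts $\hat y_t\in[-1,1]$, and then sees $y_t$. For binary labels, a random sign with mean $\hat y_t$ is wrong with probability $(1-y_t\hat y_t)/2$. Define

$$
\mathrm{SDP}=\max_{Y\succeq0,\ Y_{ii}=1}\ \sum_t y_tY_{i_tj_t},
\qquad
\mathrm{Reg}=\mathrm{SDP}-\sum_t y_t\hat y_t .
$$

The comparators include all cuts $Y=xx^\top$ with $x\in\{\pm1\}^n$. Treating rows and columns as vertices, they also include all rectangular matrices of max-norm at most one.

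Suppose we already have predictions $q_t\in[-1,1]$. On the coordinates $\{i_t,j_t\}$, put

$$
C_t=\frac{y_t}{2}\begin{pmatrix}-q_t&1\\1&-q_t\end{pmatrix}. \tag{1}
$$

Then $\|C_t\|\le1$, and $\langle C_t,Y\rangle=y_t(Y_{i_tj_t}-q_t)$ for every comparator $Y$. Given a $2\times2$ matrix $Z_t\succeq0$ with $\operatorname{Tr}Z_t\le W$, set

$$
q_t^+=\Big(1-\frac{\operatorname{Tr}Z_t}{W}\Big)q_t+\frac{2(Z_t)_{12}}{W}. \tag{2}
$$

Since $2|(Z_t)_{12}|\le\operatorname{Tr}Z_t$, we have $q_t^+\in[-1,1]$. Moreover,

$$
y_tq_t^+-y_tq_t=\frac2W\langle C_t,Z_t\rangle . \tag{3}
$$

Identity (3) has no second-order term and no clipping error. If the matrices $Z_t$ earn as much against the $C_t$ as the best comparator does, the regret shrinks by a factor $1-2/W$.

> **Algorithm 1 (stacked learner).** Keep $S$ independent weak learners. In round $t$, set $q_t^{(0)}=0$. For $s=1,\dots,S$, obtain $Z_t$ from learner $s$ and compute $q_t^{(s)}$ from $q_t^{(s-1)}$ by (2). Predict $q_t^{(S)}$. When $y_t$ arrives, give learner $s$ the matrix (1) formed with $q_t^{(s-1)}$.

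The input of learner $s$ does not depend on its own randomness. Each stage therefore faces an oblivious adversary.

### 3.2 Certifying Learners

For the recursion, the weak learner must also be able to start from a suggested embedding.

**Definition (quadratic game).** A game of length $M$ is a fixed sequence $(S_t,o_t,C_t)_{t\le M}$. Here $S_t$ is a set of two indices, $o_t\in[-1,1]^{S_t}$ is an *offset*, and $C_t$ is a symmetric matrix supported on $S_t\times S_t$ with $\|C_t\|\le1$. In round $t$ the learner sees $(S_t,o_t)$, plays $Z_t\succeq0$ supported on $S_t\times S_t$, and then sees $C_t$. Its *gain* is $\sum_t\langle C_t,Z_t\rangle$. We write

$$
A=\sum_tC_t,\qquad f(u)=\sum_t(o_t+u)^\top C_t(o_t+u).
$$

**Definition (certifying learner).** An *$(M,\sigma,W,\rho)$-learner* is a randomized learner with the following properties on every game of length $M$. Its plays satisfy $\operatorname{Tr}Z_t\le W$. At the end it outputs a diagonal *certificate* $\Lambda\succeq0$ with $A\preceq\Lambda+\sigma I$. Its gain satisfies

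$$
\mathbb E\sum_t\langle C_t,Z_t\rangle\ \ge\ \max_{\|u\|_\infty\le1}\big\{f(u)-\sigma\|u\|^2\big\}+\mathbb E\operatorname{Tr}\Lambda-\rho M. \tag{4}
$$

To run such a learner *at radius $R$*, divide the offsets by $R$ and multiply the plays by $R^2$. Offsets may then lie in $[-R,R]$, plays have trace at most $R^2W$, and the expected gain is at least

$$
\max_{\|u\|_\infty\le R}\big\{f(u)-\sigma\|u\|^2\big\}+R^2\,\mathbb E\operatorname{Tr}\Lambda-R^2\rho M. \tag{5}
$$

For $M=1$ and $\sigma\ge2$, play $Z=oo^\top$ and output $\Lambda=0$. Since

$$
f(u)-\sigma\|u\|^2\le o^\top Co+2\|o\|\|u\|-(\sigma-1)\|u\|^2\le o^\top Co+4/\sigma,
$$

this is a $(1,\sigma,2,4/\sigma)$-learner.

### 3.3 A Recursive Certifying Learner

Let $p=\Theta(\log T)$ be odd, and put $r=(p+1)/2$ and $R=9p^2$. For $Q\succ0$ define

$$
\Phi(Q)=\operatorname{Tr}Q^{-p}.
$$

This function is convex, and it is decreasing in the semidefinite order.

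Given an $(m,\sigma',W',\rho')$-learner with integer $\sigma'$, and an integer $B\ge2$, we build a learner for length $M=Bm$. Set $\eta=1/(4p\sigma')$ and $\sigma=2/\eta$.

**Slots.** Split the appearances of each index into consecutive runs of length $\eta^{-2}$, the last of which may be shorter. Give each run a fresh *slot* in $[2M]$. The algorithm works with slots in place of indices, so every coordinate occurs in at most $\eta^{-2}$ rounds. If index $i$ uses $c_i$ slots, then $\sum_i(c_i-1)\le2\eta^2M$, where the sum is over the indices that appear.

Divide the rounds into $B$ blocks of length $m$. Let $\Delta_b$ and $f_b$ be the contributions of block $b$ to $A$ and $f$, written in slot coordinates. The algorithm keeps a diagonal matrix $K_b$, starting from $K_0=0$, and we set

$$
Q_b=2I+K_b-\eta\sum_{c\le b}\Delta_c,
\qquad
F_b(u)=\sum_{c\le b}f_c(u)-\eta^{-1}u^\top(2I+K_b)u .
$$

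> **Algorithm 2 (one level of the recursion).** For $b=1,\dots,B$:
>
> 1. Compute $\mu\in[-1,1]^{2M}$ within distance $2^{-p}$ of the maximizer of $F_{b-1}$ over this cube.
> 2. Draw $g\sim N(0,I)$. Compute $Q_{b-1}^{-r}g$ to within distance $2^{-p}$, and clip its entries to $[-R,R]$. Call the result $w$.
> 3. Run two fresh copies of the given learner on the block. Copy I has offsets $o_t+\mu_{S_t}$ and radius $2$. Copy II has offsets $w_{S_t}$ and radius $2R$.
> 4. In each round play $Z_t^{\rm I}+2p\theta_bZ_t^{\rm II}$, where $\theta_b=(1+1/B)^{B-b}$.
> 5. Let $\Lambda_b$ be the certificate of copy I. Put $\widehat Q=Q_{b-1}+\eta\Lambda_b-\eta\Delta_b$ and $L_b=\mathrm{Rebalance}(\widehat Q)$. Set $K_b=K_{b-1}+\eta\Lambda_b+L_b$.
>
> For each index $i$ that appeared, output $\Lambda_{ii}=(c_i-1)\sigma+\eta^{-1}\sum_{s}(K_B)_{ss}$, where $s$ ranges over the slots of $i$.

Copy I follows the best correction to the offsets found so far. Copy II explores the directions in which the cumulative matrix is largest. The routine Rebalance (Appendix C) adds diagonal penalties that keep these directions from concentrating on a few slots.

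Each level loses a power of $\log T$ in $\sigma$, $W$ and $\rho$, and costs $B^6(\log T)^{O(1)}$ time per round. Neither loss is polynomial in $1/\eta$. Balancing the number of levels against $B$ gives our main result.

**Theorem 1 (informal).** *Algorithm 1, with weak learners built by Algorithm 2, has expected regret $T^{o(1)}\sqrt{nT}$ and total running time $T^{1+o(1)}$.* The formal statement is Theorem A.1.

**Corollary 2 (agnostic learning).** *For any distribution on pairs of distinct vertices with labels in $\{\pm1\}$, one can compute a randomized classifier whose expected error is at most that of the best cut plus $\epsilon$. The time and sample complexity are $(n/\epsilon^2)^{1+o(1)}$, and the classifier answers a query in time $(n/\epsilon^2)^{o(1)}$.*

**Model of computation.** Real arithmetic, elementary functions, and sampling a uniform or Gaussian variable have unit cost.

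## 4 Conclusion

Online max-cut admits a learner that is optimal in both regret and time, up to a factor $T^{o(1)}$, at every horizon. It competes with the semidefinite relaxation to high accuracy without computing an accurate solution of it.

The theorem bounds expected regret, for linear losses, against an oblivious adversary. We leave open adaptive adversaries and the replacement of $T^{o(1)}$ by a polylogarithm. We also leave open classes such as rankings, for which positive semidefiniteness alone does not keep the predictions in range.

## A Regret of the Stacked Learner

**Conventions.** In all lemmas, $p$ exceeds an absolute constant and $M,\sigma\le2^{p/20}$. We write $\|x\|_Q^2=x^\top Qx$.

We call a $2M\times2M$ matrix $Q$ *admissible* if it satisfies two conditions.

- It has the form $Q=\operatorname{diag}(k)-\eta\sum_tC_t$ with $k\ge0$. The sum has at most $M$ terms as in the quadratic game, and each coordinate lies in at most $\eta^{-2}$ of the sets $S_t$.
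- It satisfies $Q\succ0$ and $\Phi(Q)\le2^p$.

The second condition implies $Q\succeq I/2$. Adding a nonnegative diagonal matrix preserves admissibility.

Steps 1, 2 and 5 of Algorithm 2 call randomized routines. On admissible input, each meets its specification except with probability $2^{-p}$ (Lemmas C.1 and D.1). We analyze the *ideal* algorithm, in which the output of a failed call is replaced by an exact answer. The real algorithm agrees with it until the first failure. It clips its predictions to $[-1,1]$, and predicts zero if it exceeds its time bound or meets an invalid operation.

**Theorem A.1.** *There is an absolute constant $C$ with the following property. Let $T\ge\max(n,C)$, and let $1\le h\le\sqrt{\log T}$ be an integer. There is a randomized algorithm such that, on every fixed sequence of length $T$,*

$$
\mathbb E\,\mathrm{Reg}\le(\log T)^{Ch}\sqrt{nT},
\qquad
\text{total time}\le T^{1+6/h}(\log T)^{Ch}.
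$$

*For $h=\lfloor\sqrt{\log T/\log\log T}\rfloor$, these exceed $\sqrt{nT}$ and $T$ by factors $\exp(O(\sqrt{\log T\log\log T}))$.*

For $T<n$, predicting zero already has regret at most $\sqrt{nT}$.

*Proof.* Let $p$ be the least odd integer above $100\log_2T$. Put $B=\lceil T^{1/h}\rceil$ and $\sigma_0=2\lceil\sqrt{T/n}\rceil$. Start from the $(1,\sigma_0,2,4/\sigma_0)$-learner and apply Lemma B.1 $h$ times. This gives an $(M,\sigma,W,\rho)$-learner with

$$
M=B^h\in[T,2^hT],\quad \sigma=(8p)^h\sigma_0,\quad W=2(2000p^5)^h,\quad \rho\le\frac4{\sigma_0}(2001p^5)^h .
$$

Its running time is $2^hB^6Mp^{O(1)}$. For large $T$ we have $M,\sigma\le T^2$, so the conventions hold at every level.

Run Algorithm 1 with $S=\lceil W\log T\rceil$ copies and zero offsets, padding each game to length $M$ with zero matrices. Let $\mathrm{Reg}_s$ be the regret of $q^{(s)}$, and let $Y$ attain $\mathrm{SDP}$.

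Condition on the randomness of the first $s-1$ stages. This fixes the game of stage $s$. By (1) and the certificate,

$$
\mathrm{Reg}_{s-1}=\langle A,Y\rangle\le\operatorname{Tr}\Lambda+\sigma n .
$$

Taking $u=0$ in (4) shows that stage $s$ has conditional expected gain at least $\mathrm{Reg}_{s-1}-\sigma n-\rho M$. By (3),

$$
\mathbb E\,\mathrm{Reg}_s\le\Big(1-\frac2W\Big)\mathbb E\,\mathrm{Reg}_{s-1}+\frac2W(\sigma n+\rho M).
$$

Since $\mathrm{Reg}_0\le T$, we obtain $\mathbb E\,\mathrm{Reg}_S\le\sigma n+\rho M+1$. This is at most $(\log T)^{O(h)}\sqrt{nT}$. The total time is $S\,2^hB^6Mp^{O(1)}$, which has the stated form.

There are at most $T^8$ calls to randomized routines. The real and ideal algorithms therefore differ with probability at most $1/T$, which changes the expected regret by at most $2$. ∎

*Proof of Corollary 2.* An i.i.d. sample is independent of the learner, so Theorem A.1 applies after conditioning on it. Choose $t$ uniformly from $[T]$ and process $t-1$ examples. Answer a query with a random sign whose mean is the prediction that would be made in round $t$.

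The expected correlation with a fresh label is $T^{-1}\mathbb E\sum_ty_t\hat y_t$. This is at least the correlation of any fixed cut minus $T^{o(1)}\sqrt{n/T}$. Hence $T=(n/\epsilon^2)^{1+o(1)}$ suffices. Steps 1 and 2 do not depend on the next pair and can be done beforehand. A query then needs only $O(S2^h)$ lookups and arithmetic operations. ∎

## B Analysis of the Recursion

**Lemma B.1.** *Algorithm 2 turns an $(m,\sigma',W',\rho')$-learner into a*

$$
\big(Bm,\ \ 8p\sigma',\ \ 2000p^5W',\ \ 2000p^5\rho'+13\eta\big)\text{-learner}.
$$

*It runs the given learner $2B$ times and uses $B^6Mp^{O(1)}$ additional time.*

*Proof.* Write $\Phi_b=\Phi(Q_b)$ and $\kappa=9p^4$. Let $G_b^{\rm I}$ and $G_b^{\rm II}$ be the gains of the two copies in block $b$, at their respective radii. Let $\mathbb E_b$ denote expectation conditional on everything before that block.

**Step 1: the potential.** We show by induction that $Q_b\succ0$ and $\Phi_b\le2^{p-1}$. Initially $\Phi_0=2M2^{-p}\le1$.

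Suppose the claim holds for $b-1$, so that $Q_{b-1}\succeq I/2$. The certificate of copy I gives

$$
\widehat Q\succeq Q_{b-1}-\eta\sigma'I\succeq\Big(1-\frac1{2p}\Big)Q_{b-1}.
$$

Thus $\Phi(\widehat Q)\le2\Phi_{b-1}$, and $\widehat Q$ is admissible. In particular $Q_b=\widehat Q+L_b\succ0$.

For the analysis, let $L^\star$ minimize

$$
\Phi(Q_{b-1}-\eta\Delta_b+L)+\kappa\operatorname{Tr}L
$$

over diagonal $L\succeq0$ for which the argument of $\Phi$ is positive definite. A minimizer exists because the objective diverges when that argument becomes singular or $L$ becomes large. Put

$$
Q^\star=Q_{b-1}-\eta\Delta_b+L^\star,\qquad V_\star=(Q^\star)^{-r},\qquad V=Q_{b-1}^{-r}.
$$

The first-order conditions say that $p(V_\star^2)_{ii}\le\kappa$, with equality whenever $L^\star_{ii}>0$. Hence $p\langle V_\star^2,L^\star\rangle=\kappa\operatorname{Tr}L^\star$, and Lemma E.1 yields

$$
\Phi(Q^\star)+\kappa\operatorname{Tr}L^\star\le\Phi_{b-1}+p\eta H_b,
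\qquad
H_b:=\langle\Delta_b,V_\star^2\rangle-2\sigma'\|V_\star-V\|_F^2 .
$$

Since $\widehat Q+L^\star\succeq Q^\star$, Lemma C.1 now gives

$$
\Phi_b+\operatorname{Tr}L_b\le\Big(1+\frac1B\Big)\Phi_{b-1}+p\eta H_b+2^{-p}. \tag{6}
$$

The bound on the diagonal of $V_\star^2$ implies $p\eta H_b\le2\kappa m$. Iterating (6) gives $\Phi_b\le e(1+3\kappa M)\le2^{p-1}$, which completes the induction.

**Step 2: copy II pays for rebalancing.** The matrices $V$ and $V_\star$ are determined by the past and by the fixed game, so they are independent of $g$. With $v=Vg$ and $v_\star=V_\star g$,

$$
H_b=\mathbb E_b\big[v_\star^\top\Delta_bv_\star-2\sigma'\|v_\star-v\|^2\big].
$$

Each entry of $v_\star$ has variance at most $9p^3$. The event $\|v_\star\|_\infty>R$ therefore has probability at most $4Me^{-4.5p}\le2^{-5p}$.

Condition also on $g$ and $w$, which fixes the game of copy II. If $\|v_\star\|_\infty\le R$, use $u=v_\star-w$ in (5). This is allowed because $\|u\|_\infty\le2R$. Clipping does not increase the distance to $v_\star$, so

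$$
\|u\|^2\le2\|v_\star-v\|^2+2\cdot2^{-2p}.
$$

If $\|v_\star\|_\infty>R$, use $u=0$, whose value is $w^\top\Delta_bw\ge-2R^2m$.

The random variable $v_\star^\top\Delta_bv_\star$ has $L^2$ norm at most $32p^3m$. By Cauchy–Schwarz, the exceptional event contributes at most $32p^3m\,2^{-5p/2}$ to $H_b$. Altogether,

$$
H_b\le\mathbb E_bG_b^{\rm II}+4R^2\rho'm+2^{-p}m .
$$

Multiply (6) by $\theta_b/\eta$ and sum over $b$. The potentials telescope because $\theta_b(1+1/B)=\theta_{b-1}$. Using $1\le\theta_b\le e$ and $\sigma\le2^{p/20}$, we get

$$
\eta^{-1}\,\mathbb E\sum_b\operatorname{Tr}L_b\le p\sum_b\theta_b\,\mathbb EG_b^{\rm II}+4epR^2\rho'M+2\eta M. \tag{7}
$$

**Step 3: copy I follows the offsets.** Let $F_b^\star$ be the maximum of $F_b$ over the cube, and let $\mu^\star$ attain $F_{b-1}^\star$. The quadratic part of $F_{b-1}$ is $-\eta^{-1}u^\top Q_{b-1}u$. For every $u$ in the cube, therefore,

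$$
F_{b-1}(u)\le F_{b-1}^\star-\frac{\|u-\mu^\star\|^2}{2\eta}\le F_{b-1}^\star-\sigma'\|u-\mu\|^2+2\sigma'2^{-2p}.
$$

Also $F_b\le F_{b-1}+f_b$, because $K_b\succeq K_{b-1}$. It follows that

$$
F_b^\star-F_{b-1}^\star\le\max_{\|u\|_\infty\le1}\big\{f_b(u)-\sigma'\|u-\mu\|^2\big\}+2\sigma'2^{-2p}.
$$

Apply (5) to copy I with comparator $u-\mu$, and sum over the blocks. Since $F_0^\star=0$,

$$
\sum_b\mathbb EG_b^{\rm I}\ge\mathbb EF_B^\star+4\,\mathbb E\sum_b\operatorname{Tr}\Lambda_b-4\rho'M-\eta M. \tag{8}
$$

**Step 4: combining the bounds.** We have $\eta^{-1}K_B=\sum_b(\Lambda_b+\eta^{-1}L_b)$. By (8) and twice (7), the expected gain of Algorithm 2 is at least

$$
\mathbb E\big[F_B^\star+2\eta^{-1}\operatorname{Tr}K_B\big]-(4+8epR^2)\rho'M-5\eta M .
$$

Take a vector $u$ on the original indices with $\|u\|_\infty\le1$, and copy each entry to all of its slots. This preserves $f(u)$ and increases $\|u\|^2$ by at most $2\eta^2M$. Since $\sigma=2/\eta$, we obtain

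$$
F_B^\star\ge f(u)-\sigma\|u\|^2-\eta^{-1}\operatorname{Tr}K_B-4\eta M .
$$

The output satisfies $\operatorname{Tr}\Lambda\le\eta^{-1}\operatorname{Tr}K_B+4\eta M$. Together with $4+8epR^2\le2000p^5$, these bounds prove (4).

Applying $Q_B\succ0$ to the slot copy of an arbitrary vector $u$ gives $u^\top Au\le u^\top(\Lambda+\sigma I)u$. So the certificate is valid. Each play is positive semidefinite and has trace at most $(4+8epR^2)W'$.

Step 1 of the algorithm is one call to Lemma D.1, and Step 2 is $r$ calls. Step 5 takes time $B^5Mp^{O(1)}$. Summing over the $B$ blocks gives the time bound. ∎

## C Rebalancing

The routine pulls a Gaussian sample towards a cube with a smooth penalty, and returns the curvature of the penalty at the fitted point. This curvature is chosen by looking at one sample. Gaussian integration by parts shows that it nevertheless lowers the potential of the whole distribution.

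> **Algorithm 3 (Rebalance).** Set $\delta=2^{-2p}$, $J=\lceil\log_28B\rceil$, $N_0=32pB$ and $\xi=1/(16BN_0(J+1))$.
>
> For $j=J,J-1,\dots,0$, put $a=2^j$ and $\psi(x)=\delta(\cosh(x/\sqrt a)-1)$, and repeat the following $N_0$ times.
>
> 1. Draw $\Theta(p^3/\xi^2)$ independent vectors $v=Q^{-r}g$ with $g\sim N(0,I)$.
> 2. For each one, let $u(v)$ minimize $\frac12\|u-v\|_Q^2+\sum_i\psi(u_i)$, and put $L(v)=\operatorname{diag}(\psi''(u_i(v)))$.
> 3. Let $\bar L$ be the average of the matrices $L(v)$. Add to $Q$ a diagonal matrix between $\bar L$ and $\bar L+\delta I$.
>
> Return the sum of the matrices added.

**Lemma C.1.** *On an admissible input $Q^0$, Rebalance runs in time $B^5Mp^{O(1)}$. With probability at least $1-2^{-p}$, it returns a diagonal $L\succeq0$ such that, for every diagonal $L^\star\succeq0$,*

$$
\Phi(Q^0+L)+\operatorname{Tr}L\le\Phi(Q^0+L^\star)+9p^4\operatorname{Tr}L^\star+\frac{\Phi(Q^0)}{2B}+2^{-p}.
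$$

The exact minimizer of the left side also satisfies this inequality. It is the answer used by the ideal algorithm after a failure.

*Proof.* Put $\Phi^0=\Phi(Q^0)$ and $\Phi^\star=\Phi(Q^0+L^\star)$. Consider one iteration, with current matrix $Q\succeq Q^0$. Let $\mathcal E(v)$ be the minimum value in line 2, and let $\bar{\mathcal E}=\mathbb E\,\mathcal E(v)$. Taking $u=0$ shows that

$$
0\le\mathcal E(v)\le\tfrac12\|v\|_Q^2,\qquad 2\bar{\mathcal E}\le\Phi(Q).
$$

For diagonal $L\succeq0$, define

$$
d(L)=\operatorname{Tr}\Big[Q^{-p-1}\big(Q-Q(Q+L)^{-1}Q\big)\Big].
$$

By Lemma E.2,

$$
0\le d(L)\le\Phi(Q)-\Phi(Q+L)\le p\,d(L). \tag{9}
$$

**The potential drops by almost $\bar{\mathcal E}$.** The function $\mathcal E$ is smooth and convex, and $\mathcal E(0)=0$. Differentiating the optimality condition $Q(u-v)+\psi'(u)=0$ gives

$$
\nabla\mathcal E(v)=Q(v-u(v)),\qquad \nabla^2\mathcal E(v)=Q-Q(Q+L(v))^{-1}Q .
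$$

This Hessian is bounded, and $v$ has covariance $Q^{-p-1}$. Convexity and Gaussian integration by parts therefore give

$$
\bar{\mathcal E}\le\mathbb E\langle v,\nabla\mathcal E(v)\rangle=\mathbb E\operatorname{Tr}\big[Q^{-p-1}\nabla^2\mathcal E(v)\big]=\mathbb E\,d(L(v)).
$$

The variables $d(L(v))$ lie in $[0,\Phi^0]$. By Hoeffding's inequality, their sample average is at least $\bar{\mathcal E}-\xi\Phi^0$, except with probability $2^{-3p}$. Let $\mathrm{drop}$ be the decrease of $\Phi$ in this iteration. Convexity and monotonicity of $\Phi$, together with (9), give

$$
\mathrm{drop}\ge\bar{\mathcal E}-\xi\Phi^0. \tag{10}
$$

**The drop pays for the added trace.** Since $a\psi''=\psi+\delta$, we have $a\operatorname{Tr}L(v)\le\mathcal E(v)+2M\delta$.

In an eigenbasis of $Q$ we have $\|v\|_Q^2\le\Phi^0\max_ig_i^2$. Thus $\mathcal E(v)\le5p\Phi^0$ except with probability $4Me^{-5p}$. Apply Hoeffding's inequality to $\min(\mathcal E(v),5p\Phi^0)$. Except with a further probability $2^{-3p}$, the sample average of $\mathcal E(v)$ is at most $\bar{\mathcal E}+\xi\Phi^0$. By (10), the trace added in this iteration is then at most

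$$
\frac{\mathrm{drop}}a+2\xi\Phi^0+4M\delta. \tag{11}
$$

**A small drop limits what $L^\star$ can achieve.** From $\psi(u_i(v))\le\mathcal E(v)$ we get $|u_i(v)|\le\sqrt a\,\ln(3+2\mathcal E(v)/\delta)$. The function $\ln^2(3+x)$ is concave for $x\ge0$, so

$$
\mathbb E\|u(v)\|_\infty^2\le a\ln^2(3+2^{3p})\le9ap^2 .
$$

Minimizing a quadratic, and then substituting $u=u(v)$, gives

$$
d(L^\star)=\mathbb E\min_u\big\{\|u-v\|_Q^2+u^\top L^\star u\big\}\le2\bar{\mathcal E}+9ap^2\operatorname{Tr}L^\star .
$$

Combine this with (9), (10) and $\Phi(Q+L^\star)\le\Phi^\star$ to obtain

$$
\Phi(Q)\le\Phi^\star+2p\,(\mathrm{drop}+\xi\Phi^0)+9ap^3\operatorname{Tr}L^\star. \tag{12}
$$

**Summing over the phases.** Let $P_j$ be the potential at the end of phase $j$, and let $P_{J+1}=\Phi^0$. Each phase contains an iteration with $\mathrm{drop}\le\Phi^0/N_0$. The potential never increases, so (12) implies

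$$
P_j\le\Phi^\star+\frac{\Phi^0}{8B}+9p^32^j\operatorname{Tr}L^\star\qquad(0\le j\le J).
$$

Summing (11) over all $(J+1)N_0$ iterations gives

$$
P_0+\operatorname{Tr}L\le P_0+\sum_{j=0}^J2^{-j}(P_{j+1}-P_j)+\frac{\Phi^0}{8B}+2^{-p}.
$$

The first two terms on the right equal $\sum_{j=1}^J2^{-j}P_j+2^{-J}\Phi^0$. Hence

$$
P_0+\operatorname{Tr}L\le\Phi^\star+9p^3J\operatorname{Tr}L^\star+\frac{3\Phi^0}{8B}+2^{-p}.
$$

Since $J\le p$, this proves the inequality. None of the events used depends on $L^\star$.

**Implementation.** The total number of samples is $B^5p^{O(1)}\le2^{p/2}$. For each one, we compute $Qv=Q^{1-r}g$ by $r-1$ linear solves, and then compute $u(v)$, all by Lemma D.1.

Each solve at most doubles earlier errors, because $Q\succeq I/2$. Also $|\psi'''|\le\psi''$, and $\psi''(u_i(v))\le2^{O(p)}$ on the events above. Accuracy $2^{-cp}$, for a large constant $c$, therefore determines $\bar L$ to within $\delta/2$ in each entry. Adding $\delta I/2$ gives the matrix required in line 3. A union bound gives the stated failure probability. ∎

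## D A Solver for Admissible Matrices

An admissible matrix can have condition number of order $1/\eta$ or more. The next lemma avoids any polynomial dependence on this quantity.

**Lemma D.1.** *Let $Q$ be admissible, let $c\ge1$ be a constant, and let $\|\beta\|\le2^{cp}$. Let $\chi$ be zero, the convex indicator of $[-1,1]$, or a function $\psi$ from Algorithm 3. The minimizer $u^\star$ of*

$$
\tfrac12u^\top Qu-\beta^\top u+\sum_i\chi(u_i)
$$

*can be computed to within distance $2^{-cp}$, with failure probability $2^{-cp}$, in time $O(Mp^2)$.*

*Proof.* Write $Q=\operatorname{diag}(k)-\eta A$ with $A=\sum_tC_t$. Let $n_i$ be the number of sets $S_t$ containing $i$. Coordinates with $n_i=0$ are separate scalar problems, so assume $n_i\ge1$. Put $\mathcal N=\operatorname{diag}(n_i)$ and $\nu=\sum_in_i\le2M$. Cauchy–Schwarz and $n_i\le\eta^{-2}$ give, for every $z$,

$$
\sum_i\frac{(\eta Az)_i^2}{n_i}\le\eta^2\sum_t\|C_tz\|^2\le\|z\|^2. \tag{13}
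$$

**Truncating the diagonal.** Put $k_i'=\min(k_i,5n_i)$ and $Q'=\operatorname{diag}(k')-\eta A$. Move the remainder into the convex functions $\chi_i(x)=\chi(x)+\frac12(k_i-k_i')x^2$.

Split $z=x+y$, where $y$ is the restriction of $z$ to the truncated coordinates. By (13),

$$
\begin{aligned}
z^\top Q'z&=x^\top Qx+5\|y\|_{\mathcal N}^2-\eta y^\top A(2x+y)\\
&\ge\tfrac12\|x\|^2+5\|y\|_{\mathcal N}^2-2\|y\|_{\mathcal N}\|z\|\ \ge\ \tfrac14\|z\|^2 .
\end{aligned}
$$

The last step uses $2\|y\|_{\mathcal N}\|z\|\le4\|y\|_{\mathcal N}^2+\frac14\|z\|^2$. Inequality (13) also gives $Q'\preceq6\mathcal N$, and hence $Q'\mathcal N^{-1}Q'\preceq6Q'$.

**One epoch.** Given a point $\bar u$, compute $Q'\bar u-\beta$ and set $u=\bar u$. With $\gamma=1/100$, repeat the following $1000\nu$ times. Choose a uniformly random pair $(i,t)$ with $i\in S_t$, and update

$$
\begin{aligned}
G&=(Q'\bar u-\beta)_i+k_i'(u_i-\bar u_i)-\eta n_i\big(C_t(u-\bar u)\big)_i,\\
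u_i&\leftarrow\operatorname{prox}_{(\gamma/n_i)\chi_i}\big(u_i-\gamma G/n_i\big).
\end{aligned}
$$

Given $i$, the estimate $G$ has mean $(Q'u-\beta)_i$. Its variance is at most $\eta^2n_i\sum_{t:\,i\in S_t}(C_t(u-\bar u))_i^2$.

The minimizer $u^\star$ is fixed by the same proximal map applied with its exact gradient, and proximal maps are nonexpansive. Write $z=u-u^\star$ and $\bar z=\bar u-u^\star$, and let $z^+$ be the error after one update. Coordinate $i$ is chosen with probability $n_i/\nu$, so (13) gives

$$
\begin{aligned}
\mathbb E\|z^+\|^2&\le\|z\|^2+\frac\gamma\nu\Big[-(2-6\gamma)\,z^\top Q'z+\gamma\|u-\bar u\|^2\Big]\\
&\le\|z\|^2+\frac\gamma\nu\Big[-0.4\|z\|^2+0.02\|\bar z\|^2\Big].
\end{aligned}
\tag{14}
$$

At the end of the epoch, the expected squared error is at most $(e^{-4}+0.05)\|\bar z\|^2<\|\bar z\|^2/10$.

Start from $\bar u=0$. Each $\chi$ is minimized at zero, so $\|u^\star\|\le2\|\beta\|$. After $O(p)$ epochs, Markov's inequality gives the required accuracy and failure probability.

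**Evaluating the proximal map.** A proximal point lies between zero and its argument. For any constant $c'$, bisection with $O(p)$ steps finds it accurately enough to change (14) by at most $2^{-c'p}(\|z\|^2+\|\bar z\|^2+\|\beta\|^2)$. For large $c'$, the first two terms are absorbed by the slack in the contraction, and the third is below the target accuracy. The total time is $O(Mp^2)$. ∎

## E Miscellaneous Lemmas

**Lemma E.1.** *If $Q\succeq I/2$ and $Q^\star\succ0$, then*

$$
\Phi(Q^\star)\le\Phi(Q)+p\big\langle(Q^\star)^{-p-1},Q-Q^\star\big\rangle-\tfrac12\big\|Q^{-r}-(Q^\star)^{-r}\big\|_F^2 .
$$

*Proof.* For $x,z>0$ we claim that

$$
x^{-p}-z^{-p}+pz^{-p-1}(x-z)\ge x\,(x^{-r}-z^{-r})^2 .
$$

Multiply by $x^p$ and put $s=x/z$. The claim becomes $2s^r+(p-1)s^{p+1}\ge(p+1)s^p$, which is the inequality of arithmetic and geometric means.

Let $(x_k,a_k)$ and $(z_l,b_l)$ be orthonormal eigenpairs of $Q$ and $Q^\star$. Apply the claim to $x_k\ge1/2$ and $z_l$, multiply by $\langle a_k,b_l\rangle^2$, and sum over $k$ and $l$. ∎

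**Lemma E.2.** *Let $Q\succ0$ and $L\succeq0$, and put $X=Q^{-1}$ and $X'=(Q+L)^{-1}$. Then $d(L)=\operatorname{Tr}X^{p-1}(X-X')$, and*

$$
0\le d(L)\le\operatorname{Tr}X^p-\operatorname{Tr}(X')^p\le p\,d(L).
$$

*Proof.* The identity follows from cyclicity of the trace, and $d(L)\ge0$ follows from $X'\preceq X$. The last inequality is the convexity of $X\mapsto\operatorname{Tr}X^p$.

For the middle inequality, let $(x'_k,e_k)$ be orthonormal eigenpairs of $X'$. By Jensen's inequality and $X\succeq X'$,

$$
\operatorname{Tr}X^{p-1}X'=\sum_kx_k'\,e_k^\top X^{p-1}e_k\ge\sum_kx_k'\,(e_k^\top Xe_k)^{p-1}\ge\operatorname{Tr}(X')^p .\qquad∎
$$
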